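# Counting Cards in Online Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Online auctions for digital goods are judged against $\mathcal F$, the revenue of the best fixed price. We ask by how much an online auction can *beat* $\mathcal F$ if it is told all the bids in advance and only their order is left to an adversary. We solve this game exactly for every multiset of bids. The optimal auction simulates a parking process and uses the last surviving bid as its price. With $n$ bidders, the largest possible ratio to $\mathcal F$ is $1+\frac14+\dots+\frac1{n^2}$, so knowing the bids is worth a factor of $\pi^2/6$. The factor becomes $1+\pi^2/6$ with limited supply, and $(1+o(1))\ln\ln d$ with $d$ goods and unit-demand bidders. Posted price mechanisms cannot approach $\pi^2/6$, although in large auctions their best possible gain over $\mathcal F$ has the same order as that of auctions.

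## 1 Introduction

Competitive analysis of auctions needs a benchmark. For digital goods, which are available in unlimited supply, the usual choice is the revenue of the best single price. An auction may charge different bidders different prices, however, so it is not obvious that this benchmark is demanding enough. In this paper we determine how much room it leaves when bidders are served one at a time.

We use the model of Bar-Yossef, Hildrum and Wu [3]. Each of $n$ bidders wants one copy of a good and has a positive valuation for it. Before seeing the next bid, the auction chooses a price, possibly at random, using the earlier bids. The bidder buys at that price if her bid is at least as large. Since her bid does not affect her price, she may as well bid her valuation. A *posted price* mechanism is the same, except that the seller learns only whether each buyer bought.

Let $B$ be the multiset of bids, sorted as $h=b_1\ge\dots\ge b_n$. The best fixed price earns $\mathcal F(B)=\max_j jb_j$. Blum, Kumar, Rudra and Wu [6] used online learning to come within a factor $1+\epsilon$ of $\mathcal F$ on every arrival order, up to an additive loss. Blum and Hartline [5] and Bubeck et al. [7] reduced that loss.

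Our question comes from a passing remark in [6], following its Theorem 3. The authors assert, without a proof or a constant, that a set of bids with $\mathcal F=O(h)$ can be arranged so as to hold any auction to revenue $O(h)$. Writing $R_A(\overline v)$ for the expected revenue of auction $A$ on the sequence $\overline v$, define
$$\mathcal V(B)=\sup_A\ \min_{\overline v\text{ an ordering of }B}R_A(\overline v).$$
The auction may be designed for $B$. Like a card counter, it then knows at all times which bids are still to come. What is $\mathcal V(B)$, and how far above $\mathcal F(B)$ can it be?

Offline, this knowledge is worth an unbounded factor. Each bid can be deduced from the others, so the auction collects $\sum_j b_j$, which can exceed $\mathcal F\ln n$ (see Tzamos and Wilkens [20]). Accordingly, Goldberg et al. [12] justify $\mathcal F$ as an upper bound only for auctions satisfying a monotonicity condition. For online auctions we know of no earlier result beyond the remark in [6].

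In Section 2, we give a formula for $\mathcal V(B)$ and an auction that earns exactly this amount on every order. We deduce the sharp bound
$$\mathcal V(B)\le\Big(1+\frac14+\dots+\frac1{n^2}\Big)\mathcal F(B).$$
Thus no revenue guarantee that ignores the arrival order can exceed $\frac{\pi^2}{6}\mathcal F$, even on a single multiset of bids. For large auctions we obtain $\mathcal V\le\mathcal F+O(\sqrt{h\mathcal F})$, with the sharp leading constant. The learning auctions of [5,6,7] are therefore asymptotically competitive with a seller who knows all the bids.

In Section 3, we show that posted prices can also gain $\Omega(\sqrt{h\mathcal F})$, but that their largest ratio is strictly below $\pi^2/6$. In Section 4, we show that with $d$ goods the largest ratio is $(1+o(1))\ln\ln d$. Section 5 treats limited supply.

Our methods draw on card guessing and on learning theory. Guessing the next card of a known deck was studied by Blackwell and Hodges [4] and by Diaconis and Graham [9]. Spiro [19] showed that an adversarial shuffler should make all remaining card types equally likely. Our adversary likewise makes all remaining prices equally profitable, using the equal-revenue distributions familiar from offline lower bounds [8,12]. Betting on the last survivor of a random playout is an idea of Abernethy, Warmuth and Yellin [2]. Abernethy and Warmuth [1] extended random playouts to a class of payoff matrices with nonnegative inverses. The pricing matrix is not of this kind, and the playout that suits it turns out to be the parking process of Konheim and Weiss [13].

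## 2 Online auctions: the complete feedback game

Represent bid $b_j$ by a parking spot $j$ at position $u_j=1/b_j$ on a one-way street, so that $u_1\le\dots\le u_n$. Cars appear according to a Poisson process of unit intensity in time and position, on $(0,\infty)^2$. A car entering at position $x$ takes the free spot of least index with $u_j\ge x$. If there is none, it leaves.

Suppose the initially free spots are those in $I\subseteq[n]$. Let $T(I)$ be the time at which the last of them is taken, and let $L(I)$ be that spot. Put $W(I)=\mathbb E\,T(I)$, with $T(\emptyset)=0$.

When the free set is $J$, a car parks exactly if it enters at or before $u(J)=\max_{j\in J}u_j$. The wait for such a car has mean $1/u(J)$, and its entry point is uniform on $(0,u(J)]$. So $L(I)$ can be sampled with $|I|-1$ uniform draws. Our auction, **LS** (for last survivor), is shown in Figure 1. Its behavior after a bid inconsistent with $B$ is immaterial.

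> **Algorithm LS**
>
> **Parameters:** Bids $b_1\ge\dots\ge b_n$, with $u_j=1/b_j$.
>
> **Initialization:** $I=[n]$.
>
> **For each bidder:**
> 1. Set $J=I$. While $|J|>1$, draw $x$ uniformly from $(0,u(J)]$ and delete the least $j\in J$ with $u_j\ge x$.
> 2. Set the price to $b_L$, where $J=\{L\}$.
> 3. Observe the bid, and delete from $I$ an index with that value.

*Fig. 1. The last survivor auction*

**Theorem 1** *On every ordering of $B$, the expected revenue of **LS** is exactly $W([n])$.*

*Proof.* Fix $I$ and $i\in I$, and write $L=L(I)$. We claim that
$$W(I)-W(I\setminus\{i\})=\mathbb E\big[b_L\mathbf 1\{L\ge i\}\big].\tag{1}$$
Spots at the same position fill in order of index, so $L\ge i$ if and only if $b_L\le b_i$. The right side of (1) is thus the expected payment of a bidder with valuation $b_i$. Summing (1) along the arrival order will therefore prove the theorem.

To prove (1), run the processes started from $I$ and from $I\setminus\{i\}$ with the same cars. Initially the first has one extra free spot, $e=i$. A car that does not take $e$ in the first process behaves identically in both. A car that takes $e$ in the first process takes, in the second, the next free spot after $e$, and that spot becomes the new extra spot. If there is no such spot, the processes coincide from then on. In particular, $e$ never decreases, and $T(I)\ge T(I\setminus\{i\})$.

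We show that this inequality is strict exactly when $L\ge i$. If it is strict, then when the second process finishes, the only free spot in the first is the extra one. Hence $L=e\ge i$.

Conversely, suppose $L\ge i$. Until $L$ is taken in the first process, the extra spot exists and satisfies $e\le L$. Indeed, whenever an extra spot $e<L$ is taken, $L$ is free in both processes, so there is a next free spot and it is at most $L$. Just before time $T(I)$, the only free spot in the first process is $L$. It must be the extra spot, so the second process has already finished.

On this event, the time remaining after $T(I\setminus\{i\})$ is the wait for a car entering in $(0,u_L]$. By the strong Markov property, its conditional mean is $1/u_L=b_L$. This proves (1). $\square$

The same process supplies the adversary's strategy.

**Theorem 2** *For every online auction, some ordering of $B$ yields expected revenue at most $W([n])$. Hence $\mathcal V(B)=W([n])$.*

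*Proof.* Present the bids in the order in which their spots are taken. Condition on the process so far, and let $J$ be the free set. The next bid can be at least $s$ only if the next car to park enters at or before $1/s$. This has probability at most $1/(s\,u(J))$. Every price therefore earns at most $1/u(J)$ in expectation, which is the mean wait for that car.

Summing over the rounds bounds the expected revenue on this random order by $\mathbb E\,T([n])$. Some fixed order yields no more than the average. $\square$

To evaluate $W$, we use two classical facts about parking. The first is that a collection of cars fills spots $1,\dots,j$ if and only if
$$\text{for each } i\le j,\text{ at least } i\text{ of the cars enter at or before }u_i.\tag{2}$$
Necessity is clear. Conversely, if spot $i$ stays free, then all cars entering at or before $u_i$ have parked in the first $i-1$ spots. It follows from (2) that raising bids, which lowers the $u_i$, cannot decrease $T([n])$. So $\mathcal V$ is nondecreasing in the bids.

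For the second fact, let $a\ge1$ and $r\ge0$ be integers, and let $U_{(1)}\le\dots\le U_{(r)}$ be the order statistics of $r$ independent uniform points in $(0,a+r]$. Then
$$\Pr\big[U_{(i)}\le a+i-1\text{ for all }i\big]=\frac a{a+r}.\tag{3}$$
This is Pollak's argument (see [18]). Round the points up to integers and park $r$ cars on a circle of $a+r$ spots. The event in (3) says that spot $a+r$ stays free. Exactly $a$ spots stay free, and all spots are equally likely to do so.

**Theorem 3** *Let $P_j$ be the probability that $j-1$ independent uniform points in $(0,1/b_j]$ satisfy $U_{(i)}\le1/b_i$ for all $i<j$. Then*
$$\mathcal V(B)=\sum_{j=1}^n b_jP_j\ \le\ \mathcal F(B)\sum_{j=1}^n\frac1{j^2}.$$
*Equality holds for $B=\{1,\frac12,\dots,\frac1n\}$. In particular, $\sup_B\mathcal V(B)/\mathcal F(B)=\pi^2/6$.*

*Proof.* By (1),
$$W([j])-W([j-1])=b_j\Pr[L([j])=j].$$
While spot $j$ is free, every car entering in $(0,u_j]$ parks. So $L([j])=j$ exactly when the first $j-1$ such cars fill spots $1,\dots,j-1$. By (2), this has probability $P_j$. Summing over $j$ gives the formula.

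If $b_j=1/j$ for all $j$, then $\mathcal F=1$, and (3) with $a=1$ and $r=j-1$ gives $P_j=1/j$. Hence $\mathcal V=\sum_{j\le n}1/j^2$. Any other $B$, scaled so that $\mathcal F(B)=1$, has $b_j\le1/j$ for all $j$. Monotonicity of $\mathcal V$ completes the proof. $\square$

The numbers $P_j$ are normalized volumes of the polytopes of Pitman and Stanley [17]. For two bidders the formula reads $\mathcal V=b_1+b_2^2/b_1$.

In the extremal example, a single bid is as large as $\mathcal F$. The guarantees of [5,6] concern auctions in which $\mathcal F$ is many times $h$, and there the advantage of knowing the bids fades.

**Theorem 4** *For an integer $m\ge1$, let $c_m$ be the supremum of $\mathcal V(B)/\mathcal F(B)$ over all $B$ with $\mathcal F(B)\ge mh$. Then*
$$c_m\le1+\frac1{\sqrt m}+\frac1m,\qquad\text{and}\qquad c_m=1+(1+o(1))\sqrt{\frac2{\pi m}}\quad\text{as }m\to\infty.$$

*Proof.* Scale so that $\mathcal F=1$. Then $n\ge m$ and $b_j\le1/\max(j,m)$. The bids $b_j=1/\max(j,m)$ are themselves admissible, so by monotonicity they give the supremum as $n\to\infty$. For these bids $P_j=1$ when $j\le m$, and hence $c_m=1+\sum_{j>m}P_j/j$.

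Fix $j>m$. Let $X_j$ count how many of the $j-1$ uniform points lie in $(0,m]$, and put $Z_j=X_j-m+1$. The event defining $P_j$ requires $Z_j\ge1$. Given $Z_j=a\ge1$, the other $r=j-m-a$ points are uniform in $(m,j]$, and the requirement is that the $i$th of them be at most $m+a+i-1$. By (3),
$$P_j=\frac{\mathbb E\,Z_j^+}{j-m}.$$

The variable $Z_j$ has mean $(j-m)/j$ and variance $\frac{j-1}{j}\sigma_j^2$, where $\sigma_j^2=m(j-m)/j$. Let $D_j=\mathbb E(Z_j-\mathbb EZ_j)^+$. Then $D_j\le\sigma_j/2$ and $0\le\mathbb EZ_j^+-D_j\le(j-m)/j$. Therefore
$$0\le c_m-1-\sum_{j>m}\frac{D_j}{\sigma_j}\cdot\frac{\sqrt m}{j^{3/2}(j-m)^{1/2}}\le\sum_{j>m}\frac1{j^2}\le\frac1m.$$
The first assertion now follows from
$$\sum_{j>m}\frac{\sqrt m}{j^{3/2}(j-m)^{1/2}}\le\frac1{\sqrt m}\int_1^\infty\frac{dx}{x^{3/2}(x-1)^{1/2}}=\frac2{\sqrt m}.$$
For fixed $x>1$ and $j=\lceil mx\rceil$, the central limit theorem and the variance bound give $D_j/\sigma_j\to1/\sqrt{2\pi}$. Dominated convergence in the same integral gives the second assertion. $\square$

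## 3 Posted price mechanisms: the yes/no feedback game

A seller who posts prices cannot keep track of which bids remain, but he can still beat $\mathcal F$. Take $B=\{2,1\}$, for which $\mathcal F=2$. With probability $2/3$, offer $2$ to the first buyer, deduce the second valuation, and charge it. Otherwise offer $1$ and then $2$. This earns $7/3$ on both orders.

We now show that posted prices can match the order of the gain in Theorem 4. Square-root gains are known for guessing cards with yes/no feedback from a uniformly shuffled deck [10,16]. Here the gain must hold for every order.

Let $B$ have $m$ bids of $h$ and $m$ bids of $h/2$. Scale so that $h=2$ and $\mathcal F=n=2m$. Put $x_i=1$ if the $i$th buyer has valuation $2$, and $x_i=-1$ otherwise. Let $S_i=x_1+\dots+x_i$, so that $S_0=S_n=0$.

Posting price $1$ earns $1$ and reveals nothing. Posting price $2$, which we call *probing*, earns $1+x_i$ and reveals $x_i$. The gain over $\mathcal F$ is therefore the sum of $x_i$ over the probed buyers. The mechanism in Figure 2 mixes two modes that together profit when $S$ strays from zero with a third that profits when it does not.

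> **Algorithm Probe**
>
> **Parameters:** $a=\lceil2\sqrt n\rceil$ and $g(y)=\max(-a,\min(a,y))$.
>
> **Initialization:** Draw $t$ uniformly from $\{0,\dots,n-1\}$, and independently choose one mode.
>
> *Prefix mode (probability $1/6$).* Probe buyers $1,\dots,t$. If $S_t\le0$, probe all the rest. Otherwise probe no more.
>
> *Suffix mode (probability $1/12$).* Probe exactly the buyers $t+1,\dots,n$.
>
> *Counting mode (probability $3/4$).* Set $Y_0=0$. For each buyer $i$, toss a fair coin. On heads, probe and set $Y_i=Y_{i-1}+x_i$. On tails, set $Y_i=Y_{i-1}$ and probe with probability $\frac12-\frac{g(Y_{i-1})}{2a}$.

*Fig. 2. A posted price mechanism for two valuations*

**Theorem 5** *On every ordering of this $B$, **Probe** has expected revenue at least $\mathcal F+\sqrt{h\mathcal F}/136$.*

*Proof.* Let $\mu=\frac1n\sum_{i=0}^{n-1}|S_i|$. The prefix mode gains $S_t^+$, and the suffix mode gains $-S_t$. Since $2S^+-S=|S|$, together they contribute $\mu/12$ to the expected gain.

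In the counting mode, buyer $i$ is probed with conditional probability $\frac34-\frac{g(Y_{i-1})}{4a}$, and $Y_i-Y_{i-1}$ has conditional mean $x_i/2$. As $\sum_i x_i=0$, the expected gain in this mode is
$$\Gamma=-\frac1{2a}\,\mathbb E\sum_{i=1}^n(Y_i-Y_{i-1})\,g(Y_{i-1}).$$
Let $G(y)=\int_0^y g$. This function is convex, is at most $y^2/2$, and equals $y^2/2$ on $[-a,a]$. For an integer $y$ and $\delta=\pm1$, it follows that
$$-\delta g(y)\ge G(y)-G(y+\delta)+\tfrac12\mathbf 1\{|y|<a\}.$$
We sum this over the heads, and use $\mathbb EY_n^2=n/4$, to get
$$\Gamma\ge\frac1{2a}\Big(\frac14\sum_{i=0}^{n-1}\Pr[|Y_i|<a]-\frac n8\Big).$$
Since $Y_i$ has mean $S_i/2$ and variance $i/4$, Markov's inequality gives $\Pr[|Y_i|\ge a]\le(|S_i|+\sqrt n)/(2a)$. Using $2\sqrt n\le a\le3\sqrt n$, we obtain
$$\Gamma\ge\frac{n(a-\sqrt n-\mu)}{16a^2}\ge\frac{\sqrt n}{72}-\frac\mu{64}.$$
The total gain is thus $\mu/12+3\Gamma/4\ge\sqrt n/96$. Finally, $\sqrt{h\mathcal F}=\sqrt{2n}$ and $96\sqrt2<136$. $\square$

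The missing feedback does have a cost, as the next theorem shows. We have not tried to optimize the gap.

**Theorem 6** *For every $B$ and every posted price mechanism, some ordering of $B$ yields expected revenue at most $(\pi^2/6-10^{-5})\mathcal F(B)$.*

*Proof.* Scale so that $\mathcal F=1$. By Theorem 3 we may assume $n\ge3$. We may also assume $b_j=1/j$ for all $j$. To see this, replace each posted price $s$ by $1/j$, where $j$ is the number of original bids that are at least $s$, and $1/0=\infty$. The buyer of each rank then gives the same answer as before and pays no less.

Use the random order from Theorem 2, and fix the mechanism's coins. In a round with free set $J$, call $1/u(J)$ minus the revenue the *shortfall*. Each shortfall has nonnegative mean given the past, and the expected revenue is $W([n])$ minus the expected total shortfall. Since $W([n])<\pi^2/6$, it suffices to find an expected shortfall of $10^{-5}$ in the last two rounds.

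Let $T'$ be the time at which the cars entering beyond position $3$ would, by themselves, fill spots $4,\dots,n$. By Theorem 3, $\mathbb ET'<5/3$, so $\Pr[T'\le2]\ge1/6$. Let $E$ be the event that at most one car enters $(0,3]$ by time $T'$. By independence,
$$\Pr[E]\ge\tfrac16\Pr[\mathrm{Poisson}(6)\le1]=\tfrac76e^{-6}.$$
Equivalently, $E$ says that exactly one car has entered $(0,3]$ when the $(n-2)$nd spot is taken. So $E$ is determined before the last two rounds.

Condition on $E$ and on all cars up to that moment, except for the entry point of this one car. The spot $c$ that it takes is uniform on $\{1,2,3\}$, and the price offered to the corresponding buyer is fixed. If that price is at most $1/2$, then $c=1$ and $c=2$ produce identical feedback. Otherwise $c=2$ and $c=3$ do.

With conditional probability $2/3$, then, the mechanism begins the last two rounds unable to distinguish two equally likely values of $c$. In these rounds it suffices to consider the prices $1,\frac12,\frac13$. The last column below gives the revenue from each first price, followed by the best second price for each answer.

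| $c$ | Ranks of the last two buyers, with probabilities | Mean of $W(J)$ | Revenue for first price $1,\frac12,\frac13$ |
|---|---|---|---|
| 1 or 2 | $(2,3):\frac13,\ (3,2):\frac16,\ (1,3):\frac16,\ (3,1):\frac13$ | $\frac{11}{12}$ | $\frac59,\ \frac34,\ \frac23$ |
| 2 or 3 | $(1,3):\frac16,\ (3,1):\frac13,\ (1,2):\frac14,\ (2,1):\frac14$ | $\frac{85}{72}$ | $\frac{41}{36},\ \frac{11}{12},\ \frac{11}{12}$ |

In both cases the expected shortfall is at least $1/24$. The total is therefore at least $\frac76e^{-6}\cdot\frac23\cdot\frac1{24}>10^{-5}$. $\square$

## 4 Several goods: the unit-demand game

We return to sealed bids, and suppose there are $d$ digital goods, of which each bidder wants at most one, as in [11]. A valuation is now a vector $v\in[0,\infty)^d$. Before each bid, the auction chooses a vector $p$ of nonnegative prices. The bidder buys a good $g$ maximizing $v_g-p_g$, provided this is nonnegative. Ties go to the good she values most. We let $\mathcal F(B)$ be the optimal revenue from a fixed price vector, and define $\mathcal V(B)$ as before.

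No constant bounds $\mathcal V/\mathcal F$ for all $d$. Take a complete $k$-ary tree of height $\ell$, with $k\ge2$, whose leaves are the goods. There is one bidder for each node $a$. If $a$ has depth $i$, she values each leaf of her subtree at $w_a=k^{-i}$, and every other good at zero. Figure 3 gives an auction for these bids.

> **Algorithm Tree**
>
> **For each bidder:**
> 1. Let $\phi_a(y)=y+w_ae^{-y/w_a}$ if node $a$ has yet to bid, and $\phi_a(y)=y$ otherwise.
> 2. From the leaves up, compute $\Phi_a=\phi_a(y_a)$, where $y_a$ is the sum of $\Phi_c$ over the children $c$ of $a$ (zero for a leaf).
> 3. Mark each node $a$ independently with probability $1-\phi_a'(y_a)$.
> 4. Price each leaf at $w_a$, where $a$ is the first marked node on the path from the root to that leaf. If there is none, price it at $2$.

*Fig. 3. An auction for nested demands*

**Theorem 7** *These bids have $\mathcal F\le k/(k-1)$, while **Tree** has expected revenue at least $\ln(\ell+e)$ on every order.*

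*Proof.* Fix a price vector. Let $m_a$ be the lowest price in the subtree of $a$, and let $f_a$ be the revenue from the bidders in that subtree. We show by induction from the leaves that
$$f_a\le\frac{kw_a-\min(m_a,w_a)}{k-1}.$$
If $a$ is a leaf or $m_a>w_a/k$, then no proper descendant of $a$ pays anything. So $f_a\le\min(m_a,w_a)$, which suffices. Otherwise each child $c$ has $\min(m_c,w_c)\ge m_a$, and
$$f_a\le m_a+k\cdot\frac{w_a-m_a}{k-1}=\frac{kw_a-m_a}{k-1}.$$
At the root this gives the bound on $\mathcal F$.

Now suppose node $a$ bids. She pays $w_a$ whenever she is marked and none of her proper ancestors is. Her expected payment is thus at least
$$w_ae^{-y_a/w_a}\prod_{c\text{ a proper ancestor of }a}\phi_c'(y_c).\tag{4}$$
Her arrival lowers $\Phi_a$ by $w_ae^{-y_a/w_a}$. Every $\phi_c$ is convex and nondecreasing on $[0,\infty)$. Hence $\Phi_{\rm root}$ is a convex function of $\Phi_a$, whose derivative at the current point is the product in (4). It follows that $\Phi_{\rm root}$ falls by at most (4). Since it ends at zero, the expected revenue is at least its initial value.

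Initially a node of height $i$ has $\Phi_a=w_az_i$, where $z_0=1$ and $z_{i+1}=z_i+e^{-z_i}$. Then $e^{z_{i+1}}\ge e^{z_i}+1$, so $z_\ell\ge\ln(\ell+e)$. $\square$

For large $d$, take $k=\lceil\ln\ln d\rceil$ and $\ell=\lfloor\log_kd\rfloor$, and let any spare goods be worthless. Theorem 7 then gives $\mathcal V/\mathcal F\ge(1-o(1))\ln\ln d$. This is optimal, including the leading constant, whatever the number of bidders and the range of their valuations.

**Theorem 8** *With $d$ goods, every $B$ satisfies $\mathcal V(B)\le\big(2+\ln(13+6\ln d)\big)\mathcal F(B)$.*

*Proof.* Scale so that $\mathcal F(B)=1$, and present the bidders in uniformly random order. When $r$ bidders remain, they form a uniformly random $r$-subset $Q_r$, and the next bidder is uniform in it. That round earns at most $\mathbb E\mathcal F(Q_r)/r$.

Let $B_q$ contain each bidder independently with probability $q$. Since $\int_0^1\binom nrq^{r-1}(1-q)^{n-r}dq=1/r$, we have
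$$\mathcal V(B)\le\sum_{r=1}^n\frac{\mathbb E\mathcal F(Q_r)}r=\int_0^1\mathbb E\mathcal F(B_q)\,\frac{dq}q.\tag{5}$$
Clearly $\mathcal F(B_q)\le1$. For small $q$ we improve on this by a uniform convergence argument at each scale.

Rank the bidders in decreasing order of their largest valuation. That of the $i$th bidder is at most $1/i$, as one sees by pricing all goods equally. Let group $j\ge0$ consist of the ranks in $[2^j,2^{j+1})$. Its members never pay more than $2^{-j}$. For $t>0$, let $A_j(p,t)$ be the set of its members who pay at least $t$ under prices $p$.

This set is determined by the signs of the functions
$$v_g-p_g,\qquad(v_g-p_g)-(v_{g'}-p_{g'}),\qquad p_g-t,$$
where $v$ ranges over the group and $g,g'$ over the goods. Up to sign, there are $N\le2^{j+1}d^2$ such affine functions of $(p,t)\in\mathbb R^{d+1}$. By the standard bound on the faces of a hyperplane arrangement, they have at most $\sum_{i\le d+1}2^i\binom Ni\le(2N+1)^{d+1}$ sign patterns. The number $M_j$ of distinct sets $A_j(p,t)$ therefore satisfies
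$$\ln M_j\le(d+1)(j+3+2\ln d)\le8d^2\,2^{j/2}.$$

Let $\Delta_j$ be the maximum of $|A\cap B_q|-2q|A|$ over these sets $A$. For each of them,
$$\mathbb Ee^{|A\cap B_q|}=(1+(e-1)q)^{|A|}\le e^{2q|A|}.$$
Hence $\mathbb Ee^{\Delta_j}\le M_j$, and $\mathbb E\Delta_j\le\ln M_j$ by Jensen's inequality. Also $\mathbb E\Delta_j\le q2^j$, because the group has at most $2^j$ members.

Every $p$ earns at most $1$ on $B$, so its revenue on $B_q$ is
$$\sum_j\int_0^{2^{-j}}|A_j(p,t)\cap B_q|\,dt\le2q+\sum_j2^{-j}\Delta_j.$$
Taking expectations, and splitting the sum at $j=\lceil2\log_2(8d^2/q)\rceil$, we get
$$\mathbb E\mathcal F(B_q)\le2q+\sum_{j\ge0}\min\big(q,\,8d^22^{-j/2}\big)\le q\Big(K+3\ln\frac1q\Big),$$
where $K=13+6\ln d$. In (5), use this bound for $q\le1/K$ and the bound $1$ elsewhere. The result is
$$\mathcal V(B)\le1+\frac{3(1+\ln K)}K+\ln K\le2+\ln K.\qquad\square$$

## 5 Extensions and Conclusions

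Our results also determine the worth of knowing the bids when a single good is in limited supply. With $k$ copies, the best fixed price earns $\mathcal F_k(B)=\max_{j\le\min(k,n)}jb_j$. Define $\mathcal V_k(B)$ as before, over auctions that never sell more than $k$ copies.

**Theorem 9** *The supremum of $\mathcal V_k(B)/\mathcal F_k(B)$ over all $k$ and $B$ is $1+\pi^2/6$.*

*Proof.* For the upper bound, Theorem 3 lets us assume $n>k$. Put $\lambda=b_k$ and $B'=\{b_j-\lambda:b_j>\lambda\}$. Both $k\lambda$ and $\mathcal F(B')$ are at most $\mathcal F_k(B)$. The revenue of any auction is at most $k\lambda$ plus the sum of $(s-\lambda)^+$ over its sale prices $s$, and only bids above $\lambda$ contribute to this sum.

Present those bids first. Subtracting $\lambda$ from them, and replacing each price $s$ by $(s-\lambda)^+$, gives an online auction for $B'$. By Theorem 3, some order holds the expected sum to $\frac{\pi^2}6\mathcal F(B')$.

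For the lower bound, take $r<k\le N$. Let $B$ consist of the high bids $1,\frac12,\dots,\frac1r$ and $N$ bids of $1/k$, so that $\mathcal F_k=1$. Choose $k-r$ of the $N+r$ rounds uniformly at random, and offer $1/k$ in them. In every other round, offer the **LS** price for the high bids not yet seen, or refuse to sell if none remain.

Only high bidders accept an **LS** price, so at most $k$ copies are sold. By Theorem 1, the expected revenue on every order is
$$\frac{k-r}k+\Big(1-\frac{k-r}{N+r}\Big)\sum_{j=1}^r\frac1{j^2}.$$
Let $N$, then $k$, then $r$ tend to infinity. $\square$

We have shown that the fixed price benchmark for online auctions can be justified without any restriction on the auctions it is compared with. Against an adversarial order, complete knowledge of the bids improves on it by a factor of at most $\pi^2/6$ for one digital good, $1+\pi^2/6$ under limited supply, and $(1+o(1))\ln\ln d$ for $d$ goods. None of these bounds can be improved.

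We have not determined the corresponding constant for posted prices. Section 3 shows only that it is at least $7/6$ and strictly less than $\pi^2/6$. We also note that $\sum_{j\le n}1/j^2$ is the expected cost of an optimal $n\times n$ assignment with independent exponential costs of mean one [14,15]. We do not know whether this agreement with Theorem 3 has a direct explanation.
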